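# THE PRICE OF PARAMETER SELECTION IN CONVEX IMAGE DENOISING WITH NON-CONVEX REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Convex Non-Convex (CNC) denoising model, the regularizer becomes convex once a fraction $\tau<1$ of the quadratic fidelity term is added to it. We determine how much accuracy is lost when the parameters of such a model must be inferred from the noisy image itself. Consider $n$ pixels, white Gaussian noise of known variance $\sigma^2$, and $M$ candidate regularizers. We study the smallest excess of root mean square error over the best candidate that an estimator can guarantee on every image. For fixed $\tau$, as $n\to\infty$ and $\log M/\log n\to\infty$, its worst-case value over the candidates is
$$(1+o(1))\,\sigma\sqrt{n\min\Big\{1,\frac{1-M^{-2/n}}{1-\tau^2}\Big\}}.$$
The upper bound comes from an explicit continuous-time rule, which averages restorations and has non-asymptotic guarantees for all $n$, $M$ and $\tau<1$. The lower bound holds for every estimator and uses specially constructed regularizers. For the model of Lanza, Morigi and Sgallari, the rule adapts jointly to the regularization parameter, the concavity parameter and the choice among their four penalties. The cost is logarithmic in $n$ and in prescribed bounds on the image and the parameters.

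**Key words.** image denoising; non-convex regularization; parameter selection; oracle inequalities; aggregation; minimax regret.

**1. Introduction.** Every variational denoising method has parameters, and usually the noisy image is the only evidence available for setting them. We consider the degradation model
$$b=u+\sigma\xi, \tag{1.1}$$
where $u\in\mathbb R^n$ is the unknown image, $\xi$ is a standard Gaussian vector and $\sigma>0$ is known. A regularizer $\Phi$ defines the restoration
$$f_\Phi(b)=\arg\min_{v\in\mathbb R^n}\Big\{\mathcal J(v)=\Phi(v)+\tfrac12\|v-b\|^2\Big\}. \tag{1.2}$$
For $0\le\tau<1$, let $\mathcal C_\tau$ be the class of proper lower semi-continuous functions $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that $\Phi+\frac\tau2\|\cdot\|^2$ is convex. We call $\tau$ the *convexity coefficient*. The value $\tau=0$ gives convex regularization, and $\tau=1$ is the convexity limit of $\mathcal J$.

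This CNC strategy goes back to Blake and Zisserman [5] and Nikolova [13]. See also [16], and [8] for learned regularizers. Lanza, Morigi and Sgallari [9] applied it to images with
$$\Phi(v)=\frac1\mu\sum_{i=1}^n\phi(\|(Dv)_i\|;a), \tag{1.3}$$
where $D$ is the discrete gradient and $\phi$ is a penalty with concavity parameter $a$. They choose $\mu$ by the discrepancy principle and fix the ratio $a/\mu$ in advance. In their experiments the best ratio depends on the image, and they leave its automatic adaptation as an open direction.

The underlying question is whether the advantage of a non-convex regularizer survives when its parameters must be found from $b$. To formulate it, write $\operatorname{err}(g,u)=(\mathbb E\|g(b)-u\|^2)^{1/2}$. Each parameter setting is a candidate $\Phi_j\in\mathcal C_\tau$, $j=1,\dots,M$, with restoration $f_j=f_{\Phi_j}$. The *minimax regret* is
$$\mathcal E(n,M,\tau)=\frac1\sigma\sup_{\Phi_1,\dots,\Phi_M}\ \inf_g\ \sup_{u\in\mathbb R^n}\Big\{\operatorname{err}(g,u)-\min_j\operatorname{err}(f_j,u)\Big\}. \tag{1.4}$$
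The infimum is over all estimators, so $g$ may combine the candidates. For squared errors and a leading constant $K\ge1$, the corresponding *price* is
$$\mathcal P_K(n,M,\tau)=\frac1{\sigma^2}\sup_{\Phi_1,\dots,\Phi_M}\ \inf_g\ \sup_{u\in\mathbb R^n}\Big\{\operatorname{err}(g,u)^2-K\min_j\operatorname{err}(f_j,u)^2\Big\}. \tag{1.5}$$

For affine restorations this problem is well understood. Leung and Barron [10] obtained a price of order $\log M$, with $K=1$, for orthogonal projections. Bellec [3] obtained it for affine maps of bounded norm. Neither result covers total variation or CNC models.

The closest work on nonlinear maps is that of Bellec and Zhang [4], who select among Lipschitz estimators by Stein's unbiased risk estimate [18]. Their remainder grows polynomially with $M$ and, in the worst case, with $n$. Injecting additional noise [19], [14] gives unbiased risk estimates for arbitrary maps, but these refer to a higher noise level than the one of interest.

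Our main result identifies the regret, including its constant. Put
$$A=n\big(1-M^{-2/n}\big)\le2\log M,\qquad \Pi=\min\Big\{n,\frac{A}{1-\tau^2}\Big\}. \tag{1.6}$$

**THEOREM 1.1.** *Let $M\ge2$ and $0\le\tau<1$.*

a) *For all $n$, $M$, $\tau$ and all $K>1$, we have $\mathcal P_K\le\frac K{K-1}\Pi$.*

b) *Along any sequence of triples $(n,M,\tau)$ with $(1-\tau)^2\Pi\to\infty$, we have $\mathcal P_K\ge(1-o(1))\Pi$ for every fixed $K\ge1$.*

c) *If, in addition to the hypothesis of* b), *$\log M/\log n\to\infty$, then*
$$\mathcal E(n,M,\tau)=(1+o(1))\sqrt\Pi. \tag{1.7}$$

For fixed $\tau$, the hypothesis of b) just says that $n,M\to\infty$. Under the hypotheses of c), the formula has three consequences.

- If $\log M=o((1-\tau)n)$, then $\mathcal E^2\sim2\log M/(1-\tau^2)$. Non-convexity multiplies the squared regret by $1/(1-\tau^2)$, which is about $50$ at $\tau=0.99$.
- The regret per pixel $\mathcal E/\sqrt n$ vanishes if and only if $\log M=o((1-\tau)n)$. The distance to the convexity limit thus determines how many bits of parameters one image can support in the worst case.
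- Once $M\ge\tau^{-n}$, the regret is asymptotically $\sqrt n$, which is already guaranteed by returning $b$ unchanged.

Section 2 describes how CNC models respond to a change of noise level. Section 3 constructs the rule, and Section 4 proves its optimality. Examples, including (1.3), are treated in Section 5, and Section 6 concludes. The substitution $\Phi\mapsto\Phi(\sigma\,\cdot)/\sigma^2$ preserves $\mathcal C_\tau$, so we take $\sigma=1$ unless $\sigma$ is displayed.

**2. Convexity conditions and rescaling.** We first place (1.3) in the classes $\mathcal C_\tau$. Let $D$ consist of forward differences with unit step and periodic or reflective boundary conditions, so that $\|D\|^2\le8$. As in [9], the penalty $\phi(\cdot;a)$ is continuous and increasing on $[0,\infty)$, and twice continuously differentiable on $(0,\infty)$ with $\inf\phi''=-a$.

**PROPOSITION 2.1.** *For $\Phi$ in (1.3), the function $\Phi+\frac\tau2\|\cdot\|^2$ is convex if $\tau\ge8a/\mu$. On a periodic grid with even side length, this condition is also necessary.*

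*Proof.* The function $\phi(t;a)+at^2/2$ is convex and increasing, so $\mu\Phi(v)+\frac a2\|Dv\|^2$ is convex. Since $8\|v\|^2-\|Dv\|^2$ is convex, sufficiency follows.

For necessity, let $v$ be the checkerboard with values $\pm t$, $t>0$. Every gradient has norm $\sqrt8\,t$. The second derivative of $\Phi(v)+\frac\tau2\|v\|^2$ in $t$ is therefore $n(\tau+8\phi''(\sqrt8\,t;a)/\mu)$, which is negative for some $t$ if $\tau<8a/\mu$. $\square$

In particular, the condition $a<\mu/3$ of [9, Theorem 3.4] does not ensure convexity of $\mathcal J$. We use $\tau=8a/\mu$ throughout.

The next proposition shows that a CNC model can be run at a higher noise level with a controlled loss, provided its regularizer is rescaled. It is an elementary relative of the resolvent identity for monotone operators [2, Chapter 23]. Rescaling convex regularizers across noise levels is also used in [12].

**PROPOSITION 2.2.** *Let $\Phi\in\mathcal C_\tau$. Then $f_\Phi$ is $(1-\tau)^{-1}$-Lipschitz. Moreover, for $\tau^2<s\le1$ and all $u,\eta\in\mathbb R^n$,*
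$$\big\|f_{\Phi/\sqrt s}(u+\eta/\sqrt s)-u\big\|\le\frac{1-\tau^2}{s-\tau^2}\,\|f_\Phi(u+\eta)-u\|. \tag{2.1}$$

*Proof.* Put $\Psi=\Phi+\frac\tau2\|\cdot\|^2$, $\alpha=1-\tau$ and $\beta=\sqrt s-\tau\in(0,\alpha]$. The optimality condition for $v=f_{\Phi/\sqrt s}(b)$ is
$$\sqrt s\,b-\beta v\in\partial\Psi(v). \tag{2.2}$$
For $s=1$, monotonicity of $\partial\Psi$ gives $\langle b-b',v-v'\rangle\ge\alpha\|v-v'\|^2$, and hence the Lipschitz bound.

Let $x=f_\Phi(u+\eta)-u$ and $y=f_{\Phi/\sqrt s}(u+\eta/\sqrt s)-u$. By (2.2),
$$\eta+\tau u-\alpha x\in\partial\Psi(u+x),\qquad \eta+\tau u-\beta y\in\partial\Psi(u+y).$$
Monotonicity gives $\langle\alpha x-\beta y,y-x\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$(\beta\|y\|-\alpha\|x\|)(\|y\|-\|x\|)\le0.$$
Thus $\|y\|\le(\alpha/\beta)\|x\|$. Finally, $\alpha/\beta=(1-\tau)(\sqrt s+\tau)/(s-\tau^2)$, which is at most the factor in (2.1). $\square$

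By (2.2), $f_{\Phi/\sqrt s}(b)$ is the proximal map of $\Psi/\beta$ evaluated at $\sqrt s\,b/\beta$. It is therefore jointly continuous in $(s,b)$.

**3. Applying exponential weights to CNC models.** We turn the single observation into a stream of progressively less noisy images. Let $(W^\circ_s)_{0\le s\le1}$ be a Brownian bridge in $\mathbb R^n$, independent of $b$, and set
$$Z_s=sb+W^\circ_s=su+W_s. \tag{3.1}$$
Here $W_s=s\xi+W^\circ_s$ is a standard Brownian motion. The estimators below are functions of $Z$. Averaging them over the bridge gives deterministic estimators with no larger error.

Allow each candidate its own coefficient, $\Phi_j\in\mathcal C_{\tau_j}$, and write $r_j=\operatorname{err}(f_j,u)$. For $s>\tau_j^2$ define
$$F_j(s)=f_{\Phi_j/\sqrt s}(Z_s/s).$$
This is the solution of a strongly convex problem. Since $Z_s/s$ has the law of $u+\xi/\sqrt s$, Proposition 2.2 gives
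$$\mathbb E\|F_j(s)-u\|^2\le\Big(\frac{1-\tau_j^2}{s-\tau_j^2}\Big)^2r_j^2. \tag{3.2}$$

**Computing the weights.** The following lemma is a continuous-time form of the progressive mixture argument of Barron, Catoni and Yang [1], [6], [20]. For the related link between logarithmic loss and quadratic risks integrated over noise levels, see [7].

**LEMMA 3.1.** *Let $F_j$ be finitely many continuous processes on $[s_0,s_1]\subset[0,1]$, adapted to $Z$, with $\int_{s_0}^{s_1}\mathbb E\|F_j\|^2ds<\infty$. Let $\pi_j>0$ sum to one. Define the mixture $\bar F$ by*
$$\Lambda_j(s)=\int_{s_0}^s\langle F_j,dZ\rangle-\frac12\int_{s_0}^s\|F_j\|^2dt,\qquad \bar F=\frac{\sum_j\pi_je^{\Lambda_j}F_j}{\sum_j\pi_je^{\Lambda_j}}. \tag{3.3}$$
*Then, for every $u$ and $j$,*
$$\int_{s_0}^{s_1}\mathbb E\|\bar F-u\|^2ds\le\int_{s_0}^{s_1}\mathbb E\|F_j-u\|^2ds+2\log\frac1{\pi_j}. \tag{3.4}$$

*Proof.* The laws of $Z$ for different $u$ are equivalent, so one version of the stochastic integrals serves for all $u$. Let $S=\sum_j\pi_je^{\Lambda_j}$. Itô's formula gives $dS=S\langle\bar F,dZ\rangle$, and hence
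$$\int_{s_0}^{s_1}\langle\bar F,dZ\rangle-\frac12\int_{s_0}^{s_1}\|\bar F\|^2ds=\log S(s_1)\ge\Lambda_j(s_1)+\log\pi_j.$$
The process $\bar F$ is square integrable, being a convex combination of the $F_j$. By (3.1), the left side has expectation $\frac12\int(\|u\|^2-\mathbb E\|\bar F-u\|^2)ds$. The same formula, with $F_j$ in place of $\bar F$, gives $\mathbb E\Lambda_j(s_1)$. $\square$

**Computing the restoration on a window.** Averaging $\bar F$ in time would give a remainder proportional to $2\log M$. We reduce it to $A$ by also using the data that arrive after time $s$. Put
$$\ell=s_1-s_0,\qquad x=1-M^{-2/n},\qquad \gamma(s)=x(s_1-s)/\ell,$$
and define
$$G(s)=(1-\gamma(s))\bar F(s)+\frac x\ell(Z_{s_1}-Z_s),\qquad g=\int_{s_0}^{s_1}\frac{1-x}{\ell(1-\gamma(s))^2}\,G(s)\,ds. \tag{3.5}$$
The estimator $g$ depends on $Z$ only up to time $s_1$.

**PROPOSITION 3.2.** *Let $M\ge2$. Form $\bar F$ with uniform weights from at most $M$ candidates, all satisfying $\tau_j^2<s_0$. Then, for every $u$ and each of these candidates,*
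$$\operatorname{err}(g,u)^2\le\frac{(1-\tau_j^2)^2}{(s_0-\tau_j^2)(s_1-\tau_j^2)}\,r_j^2+\frac A{s_1-s_0}. \tag{3.6}$$

*Proof.* We have $G-u=(1-\gamma)(\bar F-u)+\frac x\ell(W_{s_1}-W_s)$. The last increment is independent of $\bar F(s)$, so
$$\mathbb E\|G-u\|^2=(1-\gamma)^2\,\mathbb E\|\bar F-u\|^2+\frac{nx\gamma}\ell.$$
The weight in (3.5) integrates to one. Jensen's inequality therefore gives
$$\operatorname{err}(g,u)^2\le\frac{1-x}\ell\Big[\int_{s_0}^{s_1}\mathbb E\|\bar F-u\|^2ds+n\int_0^x\frac{\gamma\,d\gamma}{(1-\gamma)^2}\Big].$$
The second term in the bracket equals
$$\frac{nx}{1-x}+n\log(1-x)=\frac A{1-x}-2\log M.$$
Its logarithm cancels the remainder in (3.4). Hence
$$\operatorname{err}(g,u)^2\le\frac1\ell\int_{s_0}^{s_1}\mathbb E\|F_j-u\|^2ds+\frac A\ell.$$
Integrating (3.2) yields (3.6). $\square$

**The adaptive algorithm.** The best window depends on the error and the convexity coefficient of the best candidate, and both are unknown. Algorithm 1 therefore uses a geometric sequence of windows and merges the results one at a time.

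---

**Algorithm 1** Adaptive combination of CNC models

**inputs:** noisy image $b$; candidates $\Phi_j\in\mathcal C_{\tau_j}$, $j=1,\dots,M$

**output:** restored image $\hat u$

**parameter:** $0<\varepsilon\le1/4$

1. Add the candidate $\Phi_0=0$, with $\tau_0=0$, and form $Z$ by (3.1).
2. Set $\ell_i=(1-\varepsilon)^i$ and $q_i=\ell_i^2/2$. Choose $I$ with $\ell_I\le\min_j(1-\tau_j^2)/(4\sqrt n)$.
3. For $i=1,\dots,I$, compute $g_i$ by (3.5) on $[1-\ell_i,1-\varepsilon\ell_i]$. Use the candidates with $\tau_j^2<1-\ell_i$, and $M+1$ in place of $M$.
4. Set $h_1=g_1$. For $i=2,\dots,I$, form the mixture (3.3) of the constant processes $h_{i-1}$ and $g_i$, with weights $1-q_i$ and $q_i$, on $[1-\varepsilon\ell_i,1-\varepsilon\ell_{i+1}]$. Let $h_i$ be its time average.
5. Return $\hat u=h_I$.

---

**THEOREM 3.3.** *Let $M\ge2$ and $\Phi_j\in\mathcal C_{\tau_j}$ with $\tau_j<1$. For every $u\in\mathbb R^n$ and every $j$, Algorithm 1 satisfies*
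$$\operatorname{err}(\hat u,u)\le\operatorname{err}(f_j,u)+\Bigg(\frac{(1+5\varepsilon)A+7\varepsilon^{-3}\log\frac{6n}{1-\tau_j}}{1-\tau_j^2}\Bigg)^{1/2}. \tag{3.7}$$

The comparison with candidate $j$ involves only its own coefficient. Other candidates may be arbitrarily close to the convexity limit.

*Proof.* Since $r_0=\sqrt n$ and $\tau_0=0$, the bound for $j=0$ implies the bound for every $j$ with $r_j>\sqrt n$. We may thus fix $j\in\{0,\dots,M\}$ with $r_j\le\sqrt n$.

Replacing $M$ by $M+1$ increases $A$ by at most $2\log(1+1/M)\le1$. Put $\theta_i=(1+\varepsilon)\ell_i/(1-\tau_j^2)$. If $\theta_i<1$, candidate $j$ is used in $g_i$, and (3.6) gives
$$\operatorname{err}(g_i,u)^2\le\frac{r_j^2}{1-\theta_i}+\frac{A+1}{(1-\varepsilon)\ell_i}. \tag{3.8}$$

Both $h_{i-1}$ and $g_i$ are known at the start of the interval in step 4, whose length is $\varepsilon^2\ell_i$. Lemma 3.1, Jensen's inequality and $-\log(1-q_i)\le2q_i$ give
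$$\operatorname{err}(h_i,u)^2\le\min\Big\{\operatorname{err}(h_{i-1},u)^2+\frac{2\ell_i}{\varepsilon^2},\ \operatorname{err}(g_i,u)^2+\frac{2\log(2/\ell_i^2)}{\varepsilon^2\ell_i}\Big\}. \tag{3.9}$$

Let $L=\log\frac{6n}{1-\tau_j}>1$. Suppose that $\theta_i<1$ and $\ell_i\ge(1-\tau_j^2)/(4\sqrt n)$. Then $i\le I$ and $\log(2/\ell_i^2)\le2L$. We use the second bound in (3.9) at stage $i$ (or $h_1=g_1$ if $i=1$) and the first at all later stages. Since $\sum_{k\ge1}\ell_k\le1/\varepsilon$, this yields
$$\operatorname{err}(\hat u,u)^2\le\frac{r_j^2}{1-\theta_i}+\frac Q{\ell_i},\qquad Q=\frac{A+1}{1-\varepsilon}+\frac{4L}{\varepsilon^2}+\frac2{\varepsilon^3}. \tag{3.10}$$

It remains to choose $i$. Define $c\ge1$ and $\theta$ by
$$c^2=\frac{(1+\varepsilon)Q}{(1-\varepsilon)(1-\tau_j^2)},\qquad \theta=\frac c{c+r_j}\in\Big[\frac1{2\sqrt n},1\Big].$$
Since $\theta_0>1$, some $i\ge1$ satisfies $(1-\varepsilon)\theta\le\theta_i<\theta$. This index meets the conditions of (3.10), because $(1-\varepsilon)/(1+\varepsilon)\ge1/2$. Therefore
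$$\operatorname{err}(\hat u,u)^2\le r_j(c+r_j)+c^2/\theta=(r_j+c)^2.$$
For $\varepsilon\le1/4$ we have $(1+\varepsilon)/(1-\varepsilon)^2\le1+5\varepsilon$. It follows that
$$(1-\tau_j^2)c^2\le(1+5\varepsilon)(A+1)+\frac{8L}{\varepsilon^2}+\frac4{\varepsilon^3}\le(1+5\varepsilon)A+\frac{7L}{\varepsilon^3}.\qquad\square$$

If a single parameter setting is required, take the index $\hat\jmath$ that minimizes $\|f_j(b)-\hat u\|$. The triangle inequality gives $\|f_{\hat\jmath}(b)-u\|\le2\|\hat u-u\|+\|f_j(b)-u\|$. This choice therefore satisfies (3.7) with leading constant $3$ and twice the remainder.

**4. Lower bounds.** We construct CNC models that recover each image of a given finite set exactly, unless the noise is too large. For a finite set $S\subset\mathbb R^n$ and $v$ in its convex hull, let
$$\Phi_S(v)=\frac\tau2\min\Big\{\sum_{x\in S}p_x\|x-v\|^2:\ p_x\ge0,\ \sum_xp_x=1,\ \sum_xp_xx=v\Big\}. \tag{4.1}$$
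Set $\Phi_S=+\infty$ elsewhere. For $\tau>0$ this is $\tau$ times the proximal hull [15] of the indicator function of $S$.

**LEMMA 4.1.** *We have $\Phi_S\in\mathcal C_\tau$. For $x\in S$ and $\eta\in\mathbb R^n$,*
$$\frac{1-\tau}2\|f_{\Phi_S}(x+\eta)-x\|^2\le\max_{x'\in S}\Big\{\langle\eta,x'-x\rangle-\frac\tau2\|x'-x\|^2\Big\}. \tag{4.2}$$
*In particular, if $\tau>0$ and $x$ is a nearest point of $S$ to $x+\eta/\tau$, then $f_{\Phi_S}(x+\eta)=x$.*

*Proof.* The function $\Phi_S(v)+\frac\tau2\|v\|^2$ is the minimum of $\frac\tau2\sum_xp_x\|x\|^2$ under the constraints in (4.1). It is therefore polyhedral and convex.

Let $v=f_{\Phi_S}(x+\eta)$, and let $p$ attain the minimum in (4.1). Since $\Phi_S(x)=0$,
$$0\ge\mathcal J(v)-\mathcal J(x)=\frac{1-\tau}2\|v-x\|^2-\sum_{x'}p_{x'}\Big(\langle\eta,x'-x\rangle-\frac\tau2\|x'-x\|^2\Big).$$
This proves (4.2). The nearest point condition says that the maximum there is zero. $\square$

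One candidate can thus handle as many images as can be told apart at noise level $1/\tau$. We choose $M$ such sets whose union is too crowded for its members to be told apart at noise level $1$.

**THEOREM 4.2.** *If $M\ge2$ and $(1-\tau)^2\Pi\to\infty$, then $\mathcal P_K(n,M,\tau)\ge(1-o(1))\Pi$ for every fixed $K\ge1$.*

The proof is given in the appendix. It uses Shannon's random coding bound [17] and a Jensen argument from [21]. The underlying jump in the estimation error of a random code at capacity is known; see [11].

*Proof of Theorem 1.1.* The estimator $g(b)=b$ shows that $\mathcal P_K\le n$ and $\mathcal E^2\le n$. Proposition 3.2 with $s_1=1$ and $s_0=\tau^2+(1-\tau^2)/K$ gives $\mathcal P_K\le\frac K{K-1}\frac A{1-\tau^2}$. This proves a). Part b) is Theorem 4.2.

Under the hypotheses of c), we have $n\to\infty$ and eventually $(1-\tau)^{-1}\le\sqrt n$. Also $A\ge\frac12\min\{n,2\log M\}$, so $\log\frac{6n}{1-\tau}=o(A)$. Theorem 3.3, with $\varepsilon$ arbitrarily small, gives $\mathcal E^2\le(1+o(1))\Pi$.

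Conversely, the inequality $(r+c)^2\le Kr^2+\frac K{K-1}c^2$ implies $\mathcal P_K\le\frac K{K-1}\mathcal E^2$. Apply b) and let $K\to\infty$. $\square$

**5. Examples.** We consider three families of candidates.

**Example 1.** We return to (1.3) with the four penalties of [9]. Each satisfies $\phi(0;a)=0$ and $\phi'(t;a)=\psi(at)$, where $\psi(z)$ is one of
$$\frac1{1+z},\qquad\frac1{(1+z/2)^2},\qquad\frac1{1+z+z^2},\qquad e^{-z}. \tag{5.1}$$

**PROPOSITION 5.1.** *Let $B\ge2$. Algorithm 1, applied to a suitable finite grid of parameters, satisfies*
$$\operatorname{err}(\hat u,u)\le\operatorname{err}(f_\Phi,u)+C\sigma\sqrt{\frac{\log(nB)}{1-8a/\mu}}$$
*for every image with $\|u\|\le B\sigma\sqrt n$ and every $\Phi$ in (1.3) with a penalty from (5.1), $\mu\ge1/(B\sigma)$ and $0\le8a/\mu\le1-1/B$. The constant $C$ is absolute.*

The proof is given in the appendix. The comparison is with parameters tuned using the true image, and no sparsity of the gradient is assumed. Within the convex regime, this provides the adaptation to image content asked for in [9].

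**Example 2.** The divergence at the convexity limit already occurs with two candidates. It suffices to take binary images and let the candidates favor an even and an odd number of white pixels, respectively.

**PROPOSITION 5.2.** *For every $K\ge1$ there are $c_K>0$ and $\tau_K<1$ with the following property. For each $\tau\in[\tau_K,1)$, some $n$ satisfies $\mathcal P_K(n,2,\tau)\ge c_K/(1-\tau)$.*

The proof is given in the appendix. For $K>1$, this matches the dimension-free order in Theorem 1.1 a).

**Example 3.** Suppose that $b=Hu+\sigma\xi$ for a matrix $H$. Let $\Phi$ be real-valued and bounded below, with $\Phi+\frac\tau2\|H\cdot\|^2$ convex. Then $\tilde\Phi(z)=\inf\{\Phi(v):Hv=z\}$ belongs to $\mathcal C_\tau$ on the range of $H$. For every minimizer $v$ of $\Phi(v)+\frac12\|Hv-b\|^2$, the vector $Hv$ is $f_{\tilde\Phi}$ applied to the projection of $b$ onto that range. The bounds of Section 3 therefore apply to the estimation of $Hu$, with $n=\operatorname{rank}H$.

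**6. Conclusions.** Under the growth conditions of Theorem 1.1, the minimax regret of parameter selection for CNC denoising is asymptotically $\sqrt\Pi$. The convexity coefficient, introduced to keep the minimization tractable, therefore also governs the statistical cost of tuning the model.

We have not determined the exact constant in $\mathcal E$ when $M$ is polynomial in $n$. Our lower bounds use the regularizers (4.1), and do not show that the factor $1/(1-\tau^2)$ is necessary for the particular family (1.3). Algorithm 1 requires the noise level, and we have not analyzed its time discretization.

## APPENDIX

**Proof of Theorem 4.2.** Fix $\varepsilon\in(0,1)$ and put
$$V=(1-\varepsilon)\Pi,\qquad m=\frac Vn\le1-\varepsilon,\qquad\rho=\frac m{1-m},\qquad\kappa=\frac{\varepsilon(1-\tau^2)\Pi}8.$$
By hypothesis, $\kappa\to\infty$ and $V/\kappa^2\to0$.

*The candidates.* Let $X\sim N(0,\rho I_n)$ and $Y_s=X+\xi/\sqrt s$ for $0<s\le1$. Let $\imath_s(x,y)$ be the logarithm of the ratio between the density of $Y_s$ given $X=x$ and the density of $Y_s$. Then $\mathbb Ee^{\imath_s(X,y)}=1$ for each fixed $y$. Moreover,
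$$\imath_s(X,Y_s)=C_s+\frac12\Big(\frac{s\|Y_s\|^2}{1+s\rho}-\|\xi\|^2\Big),\qquad C_s=\frac n2\log(1+s\rho).$$
This variable has mean $C_s$ and variance $ns\rho/(1+s\rho)\le V$. By Chebyshev's inequality,
$$\mathbb P\big(|\imath_s(X,Y_s)-C_s|>\kappa\big)\le V/\kappa^2. \tag{A.1}$$

Set $C_0=0$ and $\chi(z)=-\frac n2\log(1-(1-\tau^2)z/n)$. Then $\chi(V)=C_1-C_{\tau^2}$, and $\chi(\Pi)\le\log M$ by (1.6). Since $\chi'\ge(1-\tau^2)/2$ on $[0,\Pi]$,
$$\log M\ge C_1-C_{\tau^2}+4\kappa.$$
Let $N_1=\lceil\exp(C_{\tau^2}-2\kappa)\rceil$ and $N=MN_1$, so that $N\ge\exp(C_1+2\kappa)$.

Draw independent copies $X_1,\dots,X_N$ of $X$. Split them into $M$ consecutive groups $S_j$ of size $N_1$, and take $\Phi_j=\Phi_{S_j}$. The true image is chosen uniformly among the $X_i$. When averaging over the draw, symmetry allows us to assume that it is $X_1\in S_1$, so $b=X_1+\xi$.

*The best candidate has small error.* If $N_1=1$, which includes the case $\tau=0$, then $f_1(b)=X_1$. Otherwise put $Y=X_1+\xi/\tau$. By Lemma 4.1, $f_1(b)\ne X_1$ requires another member $X_i$ of $S_1$ to be closer to $Y$. In that case $\imath_{\tau^2}(X_i,Y)>\imath_{\tau^2}(X_1,Y)$. By (A.1) and Markov's inequality,
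$$\mathbb P(f_1(b)\ne X_1)\le\frac V{\kappa^2}+(N_1-1)e^{\kappa-C_{\tau^2}}\le\frac V{\kappa^2}+e^{-\kappa}=o(1).$$

Since $f_1(b)$ lies in the convex hull of $S_1$, its squared error is at most $4T$, where $T=\max_{x\in S_1}\|x\|^2$. From $\mathbb E\exp(\|X\|^2/(4\rho))=2^{n/2}$ we get
$$\mathbb P\big(T>4\rho(n+\log N_1+z)\big)\le e^{-z},\qquad z\ge0.$$
Here $n\rho\le V/\varepsilon$ and $\log N_1\le1+\frac n2\log(1/\varepsilon)$. Hence $(\mathbb ET^2)^{1/2}=O(V)$, with a constant depending only on $\varepsilon$. The Cauchy–Schwarz inequality gives
$$\mathbb E\|f_1(b)-X_1\|^2=o(V). \tag{A.2}$$

*Every estimator has large error.* For a fixed draw, let $\mathcal B$ be the least average squared error of any estimator. It equals half the mean squared distance between the true image and a conditionally independent sample from the posterior. The posterior weights are proportional to $w_i=\exp\imath_1(X_i,b)$. Applying Jensen's inequality in $X_3,\dots,X_N$, we obtain
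$$\mathbb E\mathcal B=\frac12\mathbb E\Big[\|X_1-X_2\|^2\frac{(N-1)w_2}{\sum_iw_i}\Big]\ge\frac12\mathbb E\Big[\|X_1-X_2\|^2\frac{(N-1)w_2}{w_1+w_2+N-2}\Big].$$

Use the factor $w_2$ in the numerator as a change of measure. Under the new measure, $X_1$ and $X_2$ are conditionally independent given $b$, each with law $N(mb,mI_n)$. Both pairs $(X_1,b)$ and $(X_2,b)$ have the law of $(X,Y_1)$. Thus $\frac12\|X_1-X_2\|^2$ has mean $V$ and second moment at most $3V^2$.

By (A.1), outside an event of probability at most $2V/\kappa^2$ we have $w_1,w_2\le Ne^{-\kappa}$. There the remaining factor $(N-1)/(w_1+w_2+N-2)$ is at least $1/(1+4e^{-\kappa})$. Bounding the contribution of the exceptional event by Cauchy–Schwarz gives
$$\mathbb E\mathcal B\ge\frac{1-\sqrt{6V}/\kappa}{1+4e^{-\kappa}}\,V=(1-o(1))V. \tag{A.3}$$

By (A.2) and (A.3), some draw satisfies
$$\mathcal B-\frac KN\sum_{i=1}^N\min_j\operatorname{err}(f_j,X_i)^2\ge(1-o(1))(1-\varepsilon)\Pi.$$
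The supremum over $u$ in (1.5) is at least the average over the $X_i$, so the left side is at most $\mathcal P_K$. Since $\varepsilon$ was arbitrary, the theorem follows. $\square$

**Proof of Proposition 5.1.** Take $\sigma=1$, $\lambda=1/\mu\in(0,B]$ and $\tau=8a/\mu$. Then $\Phi(v)=\sum_ip(\|(Dv)_i\|)$, where $p'(t)=\lambda\psi(\tau t/(8\lambda))$. Each function in (5.1) satisfies $0<\psi\le1$, $|\psi'|\le1$ and $z|\psi'(z)|\le1$ on $[0,\infty)$. Hence
$$|\partial_\lambda p'(t)|\le2,\qquad|\partial_\tau p'(t)|\le t/8. \tag{A.4}$$

Let $N=\lceil10B^3\sqrt n\rceil$. As candidates take the four penalties with $\lambda\in\{B/N,2B/N,\dots,B\}$ and $\tau\in\{0,1/N,\dots,1-1/N\}$, so that $M=4N^2$. Given $\Phi$, obtain a candidate $\tilde\Phi$ by rounding $\lambda$ up and $\tau$ down. Write $v=f_\Phi(b)$ and $\tilde v=f_{\tilde\Phi}(b)$.

By Proposition 2.1, both functionals are $(1/B)$-strongly convex. Adding their growth inequalities at the minimizers and using (A.4), we find
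$$\frac{\|v-\tilde v\|^2}B\le(\Phi-\tilde\Phi)(\tilde v)-(\Phi-\tilde\Phi)(v)\le\frac1N\Big(2B\sqrt n+\frac{\|Dv\|+\|D\tilde v\|}8\Big)\|D(v-\tilde v)\|.$$
Both restorations are $B$-Lipschitz and fix the origin, so $\|v\|,\|\tilde v\|\le B\|b\|$. With $\|D\|^2\le8$, this gives
$$\|v-\tilde v\|\le\frac{B^2}N\big(6\sqrt n+2\|b\|\big).$$
Since $\mathbb E\|b\|^2\le4B^2n$, we obtain $\operatorname{err}(f_{\tilde\Phi},u)\le\operatorname{err}(f_\Phi,u)+1$.

Now apply Theorem 3.3 to $\tilde\Phi$ with $\varepsilon=1/4$. Its convexity coefficient is at most $\tau$, and both $A$ and $\log\frac{6n}{1-\tau}$ are $O(\log(nB))$. $\square$

**Proof of Proposition 5.2.** Let $d=(1-\tau)^{-1/2}\ge1$, let $\nu$ be the standard normal density, and put $\omega=n\nu(d/2)/d$. Split $\{0,d\}^n$ into two sets $S_1,S_2$ according to the parity of the number of non-zero entries. Take $\Phi_j=\Phi_{S_j}$.

Under the uniform distribution on $\{0,d\}^n$, any estimate of a pixel errs by at least $d/2$ with probability at least $\mathbb P(\xi_1>d/2)\ge2\nu(d/2)/(5d)$. Every estimator therefore has average squared error at least $\omega d^2/10$.

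Now let $x\in S_j$. The right side of (4.2) is the largest sum, over index sets of even size, of independent variables $T_i\sim N(-(d^2-1)/2,d^2)$. Their common density $q$ satisfies $nq(t)\le2\omega e^{-t/2}$ for all real $t$. Consequently $n\,\mathbb P(T_1>-t)\le4\omega e^{t/2}$.

If the largest sum is positive, then the two largest $T_i$ have a positive sum. In that case each positive $T_i$ has a partner $k\ne i$ with $T_k>-T_i$. Hence the largest sum is at most
$$\sum_i\max\{T_i,0\}\,\mathbf 1\{T_k>-T_i\text{ for some }k\ne i\}.$$
Using $\min\{1,z\}\le\sqrt z$, its expectation is at most
$$\int_0^\infty t\cdot2\omega e^{-t/2}\cdot2\sqrt\omega\,e^{t/4}\,dt=64\,\omega^{3/2}.$$
By (4.2), $\operatorname{err}(f_j,x)^2\le128\,\omega^{3/2}d^2$. It follows that
$$\mathcal P_K(n,2,\tau)\ge\omega d^2\Big(\frac1{10}-128K\sqrt\omega\Big).$$

Put $\omega_K=(2560K)^{-2}$. For $\tau$ close enough to one, $\nu(d/2)/d\le\omega_K/2$, so some $n$ gives $\omega\in[\omega_K/2,\omega_K]$. For this $n$ we have $\mathcal P_K(n,2,\tau)\ge\omega_K/(40(1-\tau))$. $\square$
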